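# Sublinear Time Quantum Algorithms for Deep Linear Attention with Positive Semidefinite Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Given tokens $x_1,\dots,x_n$, a linear attention head maintains a state $s_t=A_ts_{t-1}+b_t$, where $A_t$ and $b_t$ depend on the current token and on the layers below. We determine the exponent of the quantum query complexity of constant-depth networks of such heads, under two assumptions.

- Every head has $0\preceq A_t\preceq I$ and normalized writes $\|b_t\|\le 1-\|A_t\|$.
- The network has condition number $\Lambda$: layers with scalar gates are Lipschitz, and layers with matrix transitions are stable on the given input.

Let $d$ be the width and let $k$ be the number of matrix layers other than the first layer. The state at any position can be computed to error $\epsilon$ with
$$n^{1-2^{-k-1}}\cdot \mathrm{poly}(d,\Lambda,1/\epsilon,\log n)$$
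row queries. The exponent of $n$ is optimal for every arrangement of the layers, and classical algorithms need $\Omega(n)$ queries. In particular, scalar gates of the kind used in Mamba admit a quadratic speedup at every constant depth. The running time obeys the same bound, using quantum random-access gates when $k\ge1$.

The main tool estimates an entry of a product of $n$ noncommuting positive semidefinite contractions with $\widetilde O(\epsilon^{-1}n^{0.5})$ queries, in any dimension. It also evaluates causal delta-rule attention with the normalized exponential kernel, with no dependence on the statistical dimension, when the values come from a function of bounded kernel norm.

## 1 Introduction

Long contexts make attention expensive, and a classical algorithm must in general read the whole context to produce even one output row. Song, Xue, Zhang and Zhang [SXZZ26] showed that a quantum computer can read less. Their data structure approximates rows of softmax attention after $n^{0.5}\,\mathrm{poly}(s_\lambda,d,1/\epsilon)$ preprocessing time, where $s_\lambda$ is the statistical dimension of the exponential kernel. It handles one layer, has no causal mask, and is sublinear only when $s_\lambda$ is small.

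Language models are causal and have many layers. We ask how much of the speedup survives in that setting for linear attention [KVPF20], the family that includes selective state space models [GD24] and delta-rule networks [SIS21, YKH25].

Formally, a head of such a model is a recurrence
$$s_t=A_ts_{t-1}+b_t .$$
In Mamba, $A_t$ is diagonal with entries in $[0,1]$. In delta-rule models, $A_t=\alpha_t(I-\beta_tk_tk_t^\top)$ for a unit key $k_t$ and $\alpha_t,\beta_t\in[0,1]$. Both are positive semidefinite (PSD) contractions, but matrices of the second kind need not commute.

Two obstacles stand in the way of a speedup. An ordered product of noncommuting matrices is neither a search nor an average, so Grover search and mean estimation do not apply directly. Also, each input of a layer is an output of the layer below. Nesting two $\sqrt n$-query algorithms already costs $n$.

We overcome both obstacles for well-conditioned networks with normalized writes (Definitions 2.1 and 2.2), and the resulting exponent is exact. The first layer costs $n^{1/2}$. A further scalar layer leaves the exponent unchanged, and a further matrix layer halves its distance to $1$.

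**Quantum Computation Model.** A row query returns $x_t$ and may be made in superposition over $t$. Time counts queries and elementary gates. As in [SXZZ26], arithmetic is idealized, and we charge unit time for evaluating the known maps that produce $(A_t,b_t)$. Subroutines run as unitaries with deferred measurements. For networks with $k\ge1$, the time bound also uses unit-cost random access to quantum memory. The query bounds need none of these cost conventions.

## 2 Preliminary

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $(i,j]$ for $\{i+1,\dots,j\}$. The notation $\widetilde O$ hides logarithmic factors. For a list $z$ of head states, $|z|$ is the largest Euclidean norm of a state in the list.

**Definition 2.1 (Network).** A network has $L$ layers, each a collection of heads of total dimension at most $d$. All states start at $0$. The *context* $z_t^\ell$ of layer $\ell$ lists the states of layers $1,\dots,\ell-1$ at time $t$. Each head of layer $\ell$ evolves by
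$$s_t=A_ts_{t-1}+b_t,\qquad (A_t,b_t)=f(t,x_t,z_t^\ell).$$
Here $f$ is a known map, specific to the head, whose values always satisfy
$$0\preceq A\preceq I,\qquad \|b\|\le 1-\|A\|. \tag{1}$$
Each layer is designated *scalar* or *matrix*. In a scalar layer every head is one-dimensional, and we write $A=1-c$ and $b=cv$ with $c\in[0,1]$ and $v\in[-1,1]$.

Condition (1) keeps every state in the unit ball.

**Definition 2.2 (Conditioning).** For $\Lambda\ge1$, a network is *$\Lambda$-conditioned on $x$* if the following hold.

- Every head of a scalar layer satisfies $c(z)\le e^{\Lambda|z-z'|}c(z')$ and $|v(z)-v(z')|\le\Lambda|z-z'|$, for all positions, tokens and contexts $z,z'$.
- For every matrix layer and every $\delta\le1/\Lambda$, changing each of its contexts on input $x$ by at most $\delta$ changes each of its states by at most $\Lambda\delta$.

The first item does not restrict the input. With bounded Lipschitz values, it holds for a sigmoid of a Lipschitz function $g$, and for Mamba's gate $1-\exp(-a\cdot\mathrm{softplus}(g(z)))$. Both items are vacuous for the first layer.

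Some conditioning is necessary. A running average followed by an exact threshold computes majority, which needs $\Omega(n)$ quantum queries [BBC+01].

**Quantum Primitives.** We use three standard tools.

**Lemma 2.3 ([BHMT02]).** Suppose a unitary raises a flag with probability $p$. One round of amplitude amplification uses it or its inverse three times and raises the flag with probability $p(3-4p)^2$. With $O(T\log(1/\zeta))$ uses, one can estimate $p$ within $O(\sqrt p/T+1/T^2)$, except with probability $\zeta$.

For a matrix $M$, let $P_\sigma$ be the spectral projector of $M^\dagger M$ onto $[0,\sigma^2]$.

**Lemma 2.4 (Singular value thresholding, [GSLW19]).** Suppose a unitary has $M/\alpha$ as a block. There is a measurement, using this unitary and its inverse $O((\alpha/\sigma)\log(1/\zeta))$ times, that accepts a unit vector $e$ with probability between $\|P_\sigma e\|^2-\zeta$ and $\|P_{2\sigma}e\|^2+\zeta$.

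**Lemma 2.5 ([Amb02]).** Let $X,Y$ be nonempty sets of $0$-inputs and $1$-inputs of a Boolean function. Suppose each string in $X$ has at least $p$ Hamming neighbors in $Y$, and each string in $Y$ has at least $p'$ in $X$. Then the function needs $\Omega(\sqrt{pp'})$ quantum queries.

## 3 Technical Overview

### 3.1 Evaluate One Head via a Preconditioned Linear System

A PSD contraction can move a vector only by shortening it:
$$\|Hs\|^2\le\langle s,Hs\rangle\le\|s\|^2-\|(I-H)s\|^2\qquad(0\preceq H\preceq I). \tag{2}$$
So along a product of such contractions, the squared steps of a unit vector sum to at most $1$. The same holds for the reversed product.

We write the recurrence as a linear system whose unknowns are the states and the steps. We precondition the equation of each token by a resolvent of that token. We precondition the equations that link consecutive times by a moving average over about $\sqrt n$ positions. The resulting matrix has constant norm. By (2), it has a solution of norm $O(1)$ and a dual solution of norm $O(\sqrt n)$. It then suffices to resolve singular values of order $\epsilon/\sqrt n$.

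### 3.2 Add a Matrix Layer via Checkpoints

We store the states of the lower layers at $\sqrt n$ checkpoints. Any context can then be rebuilt from a segment of length $\sqrt n$, and the one-head algorithm needs about $\sqrt n$ contexts. This turns a cost $T(n)$ into about $\sqrt n\,T(\sqrt n)$.

A rebuilt context is random and differs between calls. We therefore prove the one-head theorem for random tokens, where it computes the mean state.

### 3.3 Add a Scalar Layer via Nested Amplification

A scalar head is approximately determined by a few sums of nonnegative terms. We estimate these sums on a tree of degree nine, with one round of amplitude amplification per node. A segment of length $m$ is then simulated only $O(\sqrt{n/m})$ times, so the exponent does not grow.

### 3.4 Main Result

**Theorem 3.1 (Informal version of Theorem 10.1).** Fix a constant-depth arrangement of layers with $k$ matrix layers other than the first layer. Consider networks that satisfy (1), have polylogarithmic width, and are polylogarithmically conditioned on the input. Computing the final state to small constant error has worst-case quantum query complexity $\widetilde\Theta(n^{1-2^{-k-1}})$.

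| Network, under these assumptions | Quantum | Classical |
|---|---|---|
| Any constant number of scalar layers | $\widetilde\Theta(n^{1/2})$ | $\Theta(n)$ |
| One matrix layer | $\widetilde\Theta(n^{1/2})$ | $\Theta(n)$ |
| Two matrix layers | $\widetilde\Theta(n^{3/4})$ | $\Theta(n)$ |
| $L$ matrix layers | $\widetilde\Theta(n^{1-2^{-L}})$ | $\Theta(n)$ |

Positivity is essential. One head with transitions $\pm1$ computes parity, which needs $\Omega(n)$ queries [BBC+01].

Our lower bound comes from imitating such a sign change. A sequence of $P$ slowly turning projections reverses a vector while losing only $O(1/P)$ of its length.

## 4 Related Work

**Transformers and Linear Attention.** Sarrof, Veitsman and Hahn [SVH24] relate state space models with nonnegative gates to star-free languages. Grazzi et al. [GSZ+25] show that negative eigenvalues matter for parity at finite precision. Our bounds give a quantitative separation between scalar and matrix transitions over real states (Corollary 10.2). Softmax attention has small coresets for bounded queries and keys [LAK26], and quantum algorithms for it appear in [GSYZ23, SXZZ26]. Our results concern different layers and do not imply those algorithms.

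**Quantum Algorithms.** The closest earlier result is the trichotomy of Aaronson, Grier and Schaeffer [AGS19], which gives $\widetilde O(\sqrt n)$ queries for each fixed star-free language. It concerns finite automata, for which no exponent lies strictly between $1/2$ and $1$.

The principle that a computation with little total disturbance admits a quadratic query speedup is due to Lin and Lin [LL16]. Theorem 6.1 is an explicit, gate-efficient version for linear recurrences. Its pair of witnesses follows the effective spectral gap method [LMR+11]. Square-root fast-forwarding of the powers of one reversible Markov chain appears in [AS19].

Nested amplification comes from [HMW03, AA05], and our recursion is related to quantum divide and conquer [CKK+22, ABB+25]. Slowly turning projections are the familiar Zeno effect. Exponents of the form $1-2^{-L}$ also arise for linear-size constant-depth circuits [BKT19], by a different argument.

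## 5 Conclusion

We found the exact query exponent of well-conditioned, constant-depth linear attention with PSD transitions and normalized writes. Four limitations remain.

1. The degree of the polynomial overhead grows with the depth.
2. Stability of the matrix layers is a promise on the input, and the algorithm does not check it.
3. The usual delta rule has unnormalized writes. We treat it only for one layer, under bounds on the states and on the total squared update. We do not know whether the latter bound can be dropped in fixed dimension.
4. We do not analyze bit complexity.

**Roadmap.** Section 6 treats one head. Sections 7 and 8 add a matrix layer and a scalar layer. Section 9 proves the lower bound, and Section 10 states the formal results.

## 6 Quantum Algorithm for One Head

A *sampler* is a unitary that, given $t\in[m]$, prepares a state $\psi_t=\sum_\omega\psi_t(\omega)|\omega\rangle$. Each outcome $\omega$, which includes all work registers, determines a real matrix $0\preceq H(\omega)\preceq I$ and a real vector $v(\omega)$. Let $(H_t,v_t)$ be the random pair obtained by measuring $\psi_t$.

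**Theorem 6.1.** Let $s_t=s_{t-1}+\mathbb E[H_t(v_t-s_{t-1})]$ for $t\in[m]$, with $s_0$ known. Suppose that all $v(\omega)$ and all $s_t$ have norm at most $B$, and that
$$\sum_{t=1}^m\mathbb E\|H_t(v_t-s_{t-1})\|^2\le B^2. \tag{3}$$
For a known unit vector $q$ and $0<\epsilon\le B$, one can estimate $\langle q,s_m\rangle$ within $\epsilon$, except with probability $\zeta$, using $\widetilde O(B\sqrt m\,\epsilon^{-1}\log(1/\zeta))$ calls to the sampler and its inverse.

Each call is accompanied by the following work:

- $\mathrm{polylog}(m)$ gates and $O(1)$ reflections on the work registers;
- $O(1)$ block encodings of $(I+\sqrt mH(\omega))^{-1}$;
- $O(1)$ subnormalized preparations of $v(\omega)/B$, $s_0/B$ and $q$.

For $v\equiv0$ and $\|s_0\|\le1$, inequality (2) gives the hypotheses with $B=1$. The theorem then estimates an entry of an arbitrary product of PSD contractions.

*Proof.* Rescale so that $B=1$. Put $\kappa=\sqrt m$, $F=\langle q,s_m\rangle$ and $\overline H_t=\mathbb EH_t$.

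*The linear system.* The unknowns are $a=(a_0,\dots,a_m)$, $g=(g_1,\dots,g_m)$ and a scalar $\tau$. Each $a_t$ lies in the state space. Each $g_t$ lies in the tensor product of the sampler's register and the state space. Define:

- the shift $(Sa)_t=a_{t-1}$, with $(Sa)_0=0$, and $D=I-S$;
- the contraction $(Ja)_t=\psi_t\otimes a_t$ for $t\ge1$;
- the operator $\widehat H$, which applies $H(\omega)$ when the register holds $\omega$;
- the vector $\widehat v$ with $\widehat v_t=\sum_\omega\psi_t(\omega)|\omega\rangle\otimes v(\omega)$, so that $\|\widehat v\|\le\kappa$;
- the vector $\widehat s=(s_0,0,\dots,0)$.

Let $G=(I+\kappa D)^{-1}$ and $R=(I+\kappa\widehat H)^{-1}$. For a guess $\theta\in[-1,1]$, set
$$M_\theta\begin{pmatrix}a\\g\\\tau\end{pmatrix}=\begin{pmatrix}G(\kappa Da-J^\dagger g-\tau\widehat s)\\ R(g+\kappa\widehat HJSa-\tau\widehat H\widehat v)\\ \langle q,a_m\rangle-\theta\tau/\kappa\end{pmatrix}.$$

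With $r=\kappa/(1+\kappa)$, we have $G=(1-r)\sum_{j\ge0}r^jS^j$. This is an average of shifts. Its weights, truncated at a power of two above $m$, form a product distribution on the bits of $j$. Hence $G$ has a block encoding with constant normalization and $\mathrm{polylog}(m)$ gates.

Moreover,
$$\kappa GD=I-G,\qquad \kappa R\widehat H=I-R,\qquad R\widehat H\widehat v=(I-R)\widehat v/\kappa .$$
Thus $M_\theta$ is a sum of $O(1)$ products of block-encoded contractions. It has a block encoding with constant normalization and $O(1)$ sampler calls.

*The forward witness.* Let $w$ have $a_t=s_t/\kappa$, $g=\widehat H(\widehat v-\kappa JSa)$ and $\tau=1$. The first two blocks of $M_\theta w$ vanish. Since $\|g\|^2$ is the left side of (3),
$$\|w\|\le2,\qquad \|M_\theta w\|=|F-\theta|/\kappa. \tag{4}$$

*The backward witness.* Let $u_m=q$ and $u_{t-1}=(I-\overline H_t)u_t$. By (2), we have $\|u_t\|\le1$ and $\sum_t\langle u_t,\overline H_tu_t\rangle\le1$. It follows that
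$$\|u\|\le\sqrt2\kappa,\qquad \|D^\dagger u\|\le\sqrt2,\qquad \|Ju\|\le\kappa,\qquad \|\widehat HJu\|\le1 .$$
So the vector
$$y=\big((I+\kappa D)^\dagger u,\ (I+\kappa\widehat H)Ju,\ -\kappa\big)$$
has norm at most $4\kappa$.

Expand $\langle y,M_\theta(a,g,\tau)\rangle$. The terms in $g$ cancel. The coefficient of $a_t$ is $\kappa(u_t-u_{t+1}+\overline H_{t+1}u_{t+1})=0$ for $t<m$, and $\kappa(u_m-q)=0$ for $t=m$. The coefficient of $\tau$ is
$$\theta-\langle u_0,s_0\rangle-\sum_t\langle u_t,\mathbb E[H_tv_t]\rangle=\theta-F,$$
because $\langle u_t,s_t\rangle-\langle u_{t-1},s_{t-1}\rangle=\langle u_t,\mathbb E[H_tv_t]\rangle$. With $e=(0,0,1)$, we have shown
$$M_\theta^\dagger y=(\theta-F)e. \tag{5}$$

*Testing a guess.* Let $\Delta=|F-\theta|$. Equation (5) gives $\Delta\|P_\sigma e\|\le4\kappa\sigma$. Equation (4) gives
$$1=\langle e,w\rangle\le2\|P_\sigma e\|+\Delta/(\kappa\sigma).$$
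For $\rho>0$, take $\sigma=\rho/(64\kappa)$. If $\Delta\le\rho/128$, then $\|P_\sigma e\|\ge1/4$. If $\Delta\ge\rho$, then $\|P_{2\sigma}e\|\le1/8$. Lemma 2.4 separates these cases with $O(\kappa/\rho)$ calls, and repetition reduces the failure probability.

Suppose $F$ is known within $2\rho$. Test the $O(1)$ points of a grid of spacing $\rho/128$ in the possible range. Some point is accepted, and every accepted point is within $\rho$ of $F$. Start with $\rho=1/2$ and halve until $\rho\le\epsilon$. The costs form a geometric sum. ∎

We apply this to the normalized exponential kernel
$$\mathsf K(k,k')=\exp\big(\langle k,k'\rangle-\|k\|^2/2-\|k'\|^2/2\big)$$
on $\mathbb R^d$. Given rows $(k_t,y_t,\beta_t)$ with $\beta_t\in[0,1]$, delta-rule attention starts from $f_0=0$ and sets
$$f_t=f_{t-1}+\beta_t\,(y_t-f_{t-1}(k_t))\,\mathsf K(k_t,\cdot).$$
Its output for a query $q$ at position $n$ is $f_n(q)$. Direct evaluation takes $O(n^2d)$ time.

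**Corollary 6.2.** Let $\|\cdot\|_{\mathsf K}$ be the reproducing kernel norm. Suppose that $|y_t|\le B$ and $\|f_t\|_{\mathsf K}\le B$ for all $t$, and that $\sum_t\|f_t-f_{t-1}\|_{\mathsf K}^2\le B^2$. Then, for $0<\epsilon\le B$, the value $f_n(q)$ can be estimated within $\epsilon$, with high probability, using $\widetilde O(B\sqrt n/\epsilon)$ row queries.

If the entries of $q$ and the keys have magnitude at most $R_0\ge1$, the time is $\widetilde O(Bd\sqrt n/\epsilon)\cdot\mathrm{poly}(R_0)$. The three norm bounds hold whenever $y_t=f^*(k_t)$ for some $f^*$ with $\|f^*\|_{\mathsf K}\le B/2$.

*Proof.* Use the coherent-state feature map [CY17]
$$\phi(k)=\bigotimes_{j=1}^d e^{-k(j)^2/2}\sum_{p\ge0}\frac{k(j)^p}{\sqrt{p!}}|p\rangle,$$
whose values are unit vectors with inner products $\mathsf K$. Apply Theorem 6.1 with $H_t=\beta_t\phi(k_t)\phi(k_t)^\top$ and $v_t=y_t\phi(k_t)$. The resolvent of this rank-one matrix needs one preparation of $\phi(k_t)$, its inverse and a controlled rotation.

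To work in finite dimension, truncate each factor at $p=O(R_0^2+\log(d/\xi))$ and renormalize. By the Poisson tail bound, this changes $\phi$ by at most $\xi$. The transitions are contractions, so each state changes by $O(nB\xi)$. For $\xi$ a small multiple of $\epsilon/(Bn^2)$, the hypotheses hold with $2B$ and the output changes by at most $\epsilon/2$. Each truncated factor takes $\mathrm{poly}(R_0,\log(d/\xi))$ gates to prepare.

For the last claim, note that $f_t-f^*=(I-H_t)(f_{t-1}-f^*)$ and apply (2). ∎

Normalized writes make hypothesis (3) unnecessary.

**Lemma 6.3.** Suppose a sampler outputs explicit random pairs $(A_t,b_t)$, $t\in[m]$, of dimension at most $d$ that satisfy (1). Let $\|s_0\|\le1$ and $s_t=\mathbb E[A_t]s_{t-1}+\mathbb E[b_t]$. For $\delta\in(0,1)$, one can estimate $s_m$ within $\delta$, except with probability $\zeta$, using $\sqrt m\cdot\mathrm{poly}(d,1/\delta,\log(m/\zeta))$ sampler calls and other operations.

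*Proof.* Put $\gamma_t=\mathbb E[1-\|A_t\|]$ and $\Gamma=\ln(4/\delta)$. Then $\|\mathbb EA_t\|\le1-\gamma_t$ and $\mathbb E\|b_t\|\le\gamma_t$.

Lemma 2.3 distinguishes $\sum_{t>i}\gamma_t\le\Gamma$ from $\sum_{t>i}\gamma_t\ge\Gamma+1$ with $\widetilde O(\sqrt{m\Gamma})$ calls. Binary search therefore finds $i$ such that this sum is at most $\Gamma+2$, and either $i=0$ or the sum is at least $\Gamma$. Restart the recurrence at time $i$ from $s_0$. This changes $s_m$ by at most $2e^{-\Gamma}=\delta/2$.

Set $H_t=I-A_t$. Let $v_t=H_t^{-1}b_t$ if $\|A_t\|<1$, and $v_t=0$ otherwise. By (1), we have $H_tv_t=b_t$ and $\|v_t\|\le1$. Since $\|s_t\|^2-\|\mathbb E[A_t]s_{t-1}\|^2\le2\gamma_t$, inequality (2) gives
$$\mathbb E\|b_t-H_ts_{t-1}\|^2\le2\gamma_t+2\langle s_{t-1},\mathbb E[H_t]s_{t-1}\rangle\le6\gamma_t+2(\|s_{t-1}\|^2-\|s_t\|^2).$$
So (3) holds on $(i,m]$ with $B^2=6\Gamma+14$. Apply Theorem 6.1 to each coordinate with error $\delta/(2\sqrt d)$. ∎

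## 7 Advancing a Matrix Layer

Fix a constant $L$, an accuracy $\epsilon\in(0,1)$, and a network that is $\Lambda$-conditioned on $x$. The notation $O^*$ hides a polynomial in $d,\Lambda,1/\epsilon$ and $\log n$, whose degree depends only on $L$.

All procedures below have failure probability $(ndΛ/\epsilon)^{-C}$, for any desired constant $C$. We use a larger $C$ in each lower layer, which affects only logarithmic factors.

Let $h=\lceil\log_2n\rceil+2$. For a sufficiently small absolute constant $c_0$, define
$$\delta_L=\epsilon,\qquad \eta_\ell=c_0\delta_\ell^4,\qquad \delta_{\ell-1}=\eta_\ell/(\Lambda Lh).$$
Every $1/\delta_\ell$ is $O^*(1)$. An estimate of several layers has *age* $a$ if its error in each layer $r$ is at most $a\delta_r$. Estimates are always projected onto the unit balls, which cannot increase the error.

Let $e_1=1/2$. For $\ell\ge2$, let $e_\ell=e_{\ell-1}$ if layer $\ell$ is scalar, and $e_\ell=(1+e_{\ell-1})/2$ otherwise. We prove the following statement by induction.

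> **Statement $\mathcal P(\ell)$.** There is a procedure $\mathrm{Advance}_\ell$ with the following guarantee. It receives times $i\le j$ with $j-i\le m$, and an estimate of layers $1,\dots,\ell$ at time $i$ of age $a\le(L-\ell)h$. It returns an estimate at time $j$ of age $a+1$. It always runs in time $O^*(m^{e_\ell})$.

The procedure $\mathrm{Advance}_0$ does nothing. In $\mathrm{Advance}_\ell$, one call to $\mathrm{Advance}_{\ell-1}$ handles the lower layers. It remains to treat each head of layer $\ell$.

Every context that we use will come from the given estimate through at most $h$ successive calls to $\mathrm{Advance}_{\ell-1}$. These calls respect the age limit in $\mathcal P(\ell-1)$. When they succeed, the context has age at most $Lh$, so
$$|\widetilde z_t-z_t^\ell|\le\eta_\ell/\Lambda. \tag{6}$$

**Lemma 7.1.** Let layer $\ell$ be a matrix layer. If $\ell=1$ or $\mathcal P(\ell-1)$ holds, then $\mathcal P(\ell)$ holds.

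*Proof.* For $\ell=1$, use Lemma 6.3 with a sampler that makes one row query. Now let $\ell\ge2$ and $e=e_{\ell-1}$.

*Checkpoints.* Place checkpoints at spacing $\lceil\sqrt m\rceil$, starting at $i$. Estimate the lower layers there by recursive bisection: advance from the first checkpoint of a range to its middle one, and recurse on both halves. Each estimate is at most $h-1$ successive calls away from the initial one. The total cost is
$$\sum_{r:\,2^r=O(\sqrt m)}2^r\,O^*\big((m/2^r)^e\big)=O^*(m^{(1+e)/2}).$$
Fix the resulting table, and assume that all these calls succeeded.

*The sampler.* Given $t$, advance from the preceding checkpoint to obtain $\widetilde z_t$. Then query $x_t$ and output $f(t,x_t,\widetilde z_t)$. This costs $O^*(m^{e/2})$. The output always satisfies (1), and (6) fails with probability at most $\zeta$, the failure probability of $\mathrm{Advance}_{\ell-1}$.

Apply Lemma 6.3 to this sampler, starting from the given estimate of the head, with error $\delta_\ell/2$. The cost is again $O^*(m^{(1+e)/2})$.

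*The error.* Imagine drawing one sample independently at each position and running the head with these samples. By independence, the vector estimated by Lemma 6.3 is the expectation of the final state of this run.

Except with probability $m\zeta$, all sampled contexts satisfy (6). On this event, Definition 2.2 shows that a run from the true state at time $i$ ends within $\eta_\ell$ of the true state at time $j$. Starting from the estimate adds at most $a\delta_\ell$, because the transitions are contractions. The total error is at most
$$a\delta_\ell+\eta_\ell+2m\zeta+\delta_\ell/2\le(a+1)\delta_\ell .$$
∎

## 8 Advancing a Scalar Layer

Let layer $\ell$ be scalar, and assume $\ell=1$ or $\mathcal P(\ell-1)$. Fix a head, let $c_t,v_t$ be its true coefficients, and put $\eta=\eta_\ell$.

**Lemma 8.1.** Let $I\subseteq(i,j]$ be an interval. Let $w_t=c_t$ for all $t$, or $w_t=c_t(2+v_t)/3$ for all $t$. Then $W=\sum_{t\in I}w_t$ can be estimated within $O(\eta)\max\{1,W\}$ in time $O^*(m^{e_\ell})$.

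*Proof.* By (6) and Definition 2.2, a weight computed from a successful context is $(1\pm3\eta)w_t$. First suppose that we know $U\ge1$ with $W\le U$, and put $\lambda=\eta/(hU)$.

*The tree.* Form a complete tree of degree nine whose leaves are the positions in $(i,j]$, padded to a power of nine. Leaves outside $I$ have weight zero. Each node has a unitary that is controlled by an estimate of the lower layers just before the node's first position.

- A leaf $t$ advances one position and queries $x_t$. It computes its weight $\widetilde w_t$ and raises a flag with probability $\lambda\widetilde w_t$.
- An internal node selects a child in uniform superposition, advances the estimate to that child, and applies the child's unitary. It then performs one round of amplitude amplification on this whole operation.

A path from the root makes at most $h$ successive calls to $\mathrm{Advance}_{\ell-1}$.

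*The flag probability.* Fix a node and a value of its control register. Let $P$ be the sum over its children of their expected flag probabilities. By Lemma 2.3, the flag probability of the node is
$$p=P(1-4P/27)^2\in[P(1-P),\,P].$$

Suppose the node's estimate has the age allowed at its depth. Let $W'$ be the true weight below it, and let $N$ be its number of proper descendants. A failed advance has probability at most $\zeta$, and so contributes at most $\zeta$ to $P$. Induction from the leaves gives
$$p\le P\le(1+3\eta)\lambda W'+N\zeta\le2\eta/h .$$
A second induction then shows that a node at height $r\le h$ has
$$p\ge\big((1-2\eta/h)(1-\zeta)\big)^r(1-3\eta)\lambda W' .$$
At the root, $p/\lambda=W\pm O(\eta U)$. Estimating $p$ within $\eta^2/h$ therefore gives $W$ within $O(\eta U)$. This uses the root unitary $O^*(1)$ times.

*The cost.* One use of the root makes $O(3^r)$ advances at depth $r$, each over $O(m/9^r)$ positions. Since $e_\ell\ge1/2$, the total is
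$$\sum_r3^r\,O^*\big((m/9^r)^{e_\ell}\big)=O^*(m^{e_\ell}).$$
This also covers the $O(\sqrt m)$ leaf queries. The children of a node share their work registers, so a node at depth $r$ has workspace $O^*((m/9^r)^{e_\ell})$. Hence the same sum covers the reflections.

*Finding $U$.* Start with the least power of two that is at least $m$. If $U>1$ and the estimate is at most $U/4$, then $W\le U/2$, so we halve $U$ and repeat. At termination, $U=O(\max\{1,W\})$. ∎

**Lemma 8.2.** Under the assumptions of this section, $\mathcal P(\ell)$ holds.

*Proof.* Put $\vartheta=\sqrt\eta$ and $\Gamma=\ln(8/\delta_\ell)$. For an interval $I$, write $C_I=\sum_{t\in I}c_t$ and $V_I=\sum_{t\in I}c_tv_t$. Call $I$ *heavy* if the estimate of $C_I$ from Lemma 8.1 exceeds $\vartheta$, and *light* otherwise. The empty interval is light. A heavy interval has $C_I\ge\vartheta/2$, and a light interval has $C_I\le2\vartheta$.

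Cut $(i,j]$ into pieces from right to left. If the remaining interval $(i,j']$ is light, take it as the last piece. Otherwise, binary search finds $t$ such that $(t-1,j']$ is heavy and $(t,j']$ is light. Take the two pieces $(t,j']$ and $\{t\}$.

Stop after at most $\lceil2\Gamma/\vartheta\rceil$ rounds. The pieces then cover either all of $(i,j]$, or a suffix on which $\sum c_t\ge\Gamma$.

On a light piece, a state that starts at $s\in[-1,1]$ stays within $2C_I$ of $s$. Summing the increments $c_t(v_t-s_{t-1})$ shows that it ends at
$$(1-C_I)s+V_I\pm2C_I^2 .$$
On a singleton the formula has no error term. Lemma 8.1 gives $C_I$ and $V_I$ within $O(\eta)$ on both kinds of piece. So we know the map of each piece within $O(\eta)$, uniformly on $[-1,1]$.

Apply these approximate maps in order to the given estimate, clipping after each one. The true maps are contractions, so the errors add. If the pieces cover only a suffix, the influence of the starting value is at most $2e^{-\Gamma}=\delta_\ell/4$. The final error is at most
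$$a\delta_\ell+\delta_\ell/4+O(\Gamma\sqrt\eta)\le(a+1)\delta_\ell,$$
provided $c_0$ is small enough. We used Lemma 8.1 only $O^*(1)$ times. ∎

## 9 Lower Bound

**Lemma 9.1.** Fix an arrangement of layers with $k$ matrix layers other than the first layer. For every large $n$, there is a network with this arrangement and width $2$ that has the following properties.

- It is $2$-conditioned on every $x\in\{0,1\}^n$.
- The first coordinate of its last layer at time $n$ always has magnitude greater than $1/2$.
- Finding the sign of this coordinate needs $\Omega(n^{1-2^{-k-1}})$ quantum queries and $\Omega(n)$ classical queries.

*Proof.* Let $\ell_0=1$, and let $\ell_1<\dots<\ell_k$ be the matrix layers after it. A head is idle, meaning $(A,b)=(I,0)$, wherever we do not specify its behavior. Let $\mathbf e=(1,0)$.

*Level $0$.* A block has one reset position followed by $r$ data positions, so its length is $n_0=r+1$. Layer $1$ has a one-dimensional head. It uses $(A,b)=(0,1)$ at the reset, and $(0,-1)$ at each data position holding a $1$. It ends the block in the state $(-1)^{\mathrm{OR}}$.

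*Level $j\ge1$.* A block starts with a reset position, where layer $\ell_j$ uses $(0,\mathbf e)$. Then come $n_{j-1}$ blocks of level $j-1$, each followed by a pause of $P=10n_{j-1}$ positions. Thus $n_j=11n_{j-1}^2+1$.

The lower layers are idle during a pause. If the first coordinate of layer $\ell_{j-1}$ is negative, then at step $p$ of the pause, layer $\ell_j$ uses $b=0$ and projects onto
$$\big(\cos(\pi p/P),\ \sin(\pi p/P)\big).$$
Such a pause multiplies a multiple of $\mathbf e$ by $-\cos^P(\pi/P)$. Over the whole block, the length of the state remains at least
$$\cos^{Pn_{j-1}}(\pi/P)\ge1-\frac{\pi^2n_{j-1}}{2P}=1-\frac{\pi^2}{20}>\frac12 .$$
By induction, the sign at the end of a block records the parity of all the ORs inside it.

Choose the largest $r$ with $n_k\le n$. Use one block of level $k$, followed by idle positions. If $\ell_k<L$, the last layer is scalar, and it copies the first coordinate of layer $\ell_k$, clipped to $[-1,1]$, with $c=1$.

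Condition (1) holds throughout. Every sign test has margin greater than $1/2$, so perturbing contexts by at most $1/2$ changes no matrix transition. The scalar layers are $1$-Lipschitz. Hence the network is $2$-conditioned.

*Counting queries.* The output is the parity of $N=n_0n_1\cdots n_{k-1}$ ORs of $r$ bits each. Here $n=\Theta(r^{2^k})$ and $N=\Theta(n/r)$.

Restrict to inputs with at most one $1$ in each OR. Let $X$ and $Y$ consist of those with $\lfloor N/2\rfloor$ and $\lfloor N/2\rfloor+1$ ones. Lemma 2.5 applies with $p\ge Nr/2$ and $p'\ge N/2$. It gives
$$\Omega(N\sqrt r)=\Omega(n^{1-2^{-k-1}}).$$

Finally, the all-zero input is sensitive to all $Nr=\Omega(n)$ data bits, which gives the classical bound. ∎

## 10 Put Things Together

**Theorem 10.1 (Formal version of Theorem 3.1).** Fix an arrangement of $L=O(1)$ layers, with $k$ matrix layers other than the first layer. Consider a network as in Definition 2.1 that is $\Lambda$-conditioned on its input, and let $\epsilon\in(0,1)$.

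For any $t\le n$, a quantum algorithm estimates all states at time $t$ within $\epsilon$, with probability $1-1/\mathrm{poly}(n)$, using
$$n^{1-2^{-k-1}}\cdot\mathrm{poly}(d,\Lambda,1/\epsilon,\log n)$$
row queries and time in the model of Section 1. The degree of the polynomial depends only on $L$. For $k=0$, no random-access gates are needed.

Conversely, for $d=2$, $\Lambda=2$ and $\epsilon=1/3$, some network with this arrangement needs $\Omega(n^{1-2^{-k-1}})$ quantum queries and $\Omega(n)$ classical queries.

*Proof.* Lemmas 7.1 and 8.2 give $\mathcal P(L)$ by induction. The quantity $1-e_\ell$ starts at $1/2$ and halves at each later matrix layer, so $e_L=1-2^{-k-1}$.

Call $\mathrm{Advance}_L$ from time $0$ to time $t$ on the exact initial state, which has age $0$. The result has age $1$, so every error is at most $\delta_L=\epsilon$. Random access is used only for the checkpoint tables, which do not occur when $k=0$.

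The lower bounds are Lemma 9.1. ∎

The theorem has a consequence for expressive power whose statement is entirely classical.

**Corollary 10.2.** Let $k\ge1$ and let $L'$ be any constant. Suppose a network as in Definition 2.1 has depth $L'$, width $d$, and fewer than $k$ matrix layers other than its first layer. Suppose that on every $x\in\{0,1\}^n$ it is $\Lambda$-conditioned and approximates the output coordinate of Lemma 9.1 within $1/4$. Then $d\Lambda\ge n^{\Omega(1)}$, where the constant depends on $k$ and $L'$.

*Proof.* Run the algorithm of Theorem 10.1 on the approximating network with $\epsilon=1/5$. It finds the sign in Lemma 9.1 with $n^{1-2^{-k}}\,\mathrm{poly}(d,\Lambda,\log n)$ queries. Comparing with the lower bound gives $\mathrm{poly}(d,\Lambda,\log n)\ge n^{2^{-k-1}}$. ∎

For $k=1$, this says that no constant-depth network of scalar layers, with width and Lipschitz constant $n^{o(1)}$, can imitate a certain two-layer network of width two whose transitions are projections.
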